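# The Cost of Privacy in Sparse Mean Estimation: The Exact Asymptotic Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax squared error, including its leading constant, for estimating an $s$-sparse mean from $n$ observations in $[-1,1]^d$ under $(\varepsilon,\delta)$-differential privacy. For negligible $\delta$, and under stated growth conditions, the risk is asymptotic to $s\nu^2K(\tau/\nu)$, where $\tau^2=2\log(d/s)/n$ and $\nu^2=s\log(1/\delta)/(n\varepsilon)^2$. The universal function $K$ is the value of a one-dimensional decision problem with a Fisher information constraint. The formula reduces to the classical $2s\log(d/s)/n$ when sampling error dominates. When privacy dominates, it gives $K(0)s^2\log(1/\delta)/(n\varepsilon)^2$ with $1<K(0)<1.8$. The lower bound traces chains of correlated records. The upper bound corrects the tails of an optimal coordinatewise randomization.

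## 1. Introduction

Sparse mean estimation is a basic model for high-dimensional inference. Without privacy, its minimax risk is known together with its constant: for unit-variance Gaussian data it is asymptotic to $2s\log(d/s)/n$ [8]. This paper finds the corresponding formula for bounded data when the estimator must protect each individual record.

**Definition 1** (Differential privacy [9]). A randomized algorithm $M$ is $(\varepsilon,\delta)$-differentially private if
$$\mathbb P(M(X)\in E)\le e^\varepsilon\,\mathbb P(M(X')\in E)+\delta\tag{1.1}$$
for all measurable $E$ and all adjacent data sets $X,X'$, that is, data sets related by the replacement of one record.

### Our contributions and related literature

The closest work is that of Cai, Wang and Zhang [4]. Write $\ell=\log(1/\delta)$. In the regime considered here, their lower bound for sparse means (Theorem 3.3) has privacy term $\ell^2/(n\varepsilon)^2$. Their upper bound (Theorem 3.4) has privacy term $s^2\ell\log^2d/(n\varepsilon)^2$, times the squared clipping level. They leave a matching bound open. For bounded observations, under conditions (A1)–(A3) below, we prove that the minimax risk is
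$$(1+o(1))\,s\nu^2K(\tau/\nu),\qquad \tau=\sqrt{\frac{2\log(d/s)}n},\qquad \nu=\frac{\sqrt{s\ell}}{n\varepsilon}.\tag{1.2}$$
This covers the whole transition from dominant sampling error to dominant privacy error.

**Lower bounds under privacy constraints.** Theorem 3.1 shows that every accurate private estimator induces a scalar channel whose average Fisher information is asymptotically at most one. The bound also holds for the sub-Gaussian class of [4], where it raises the privacy term by the factor $s^2/\ell$. The proof builds on tracing attacks [3, 10, 4] and on the repeated records that Steinke and Ullman [19] use to obtain the factor $\ell$; see also [17]. To get the constant, we delete a chain of correlated groups one after another. Each deletion yields a small probability that pays for the next use of group privacy.

**Differentially private algorithms.** Theorem 3.2 attains the lower bound. Gaussian noise calibrated as in [4] has variance about $8\nu^2$ per coordinate, even when the support is known. When privacy dominates, our estimator has error below $1.8\nu^2$ per nonzero coordinate without knowing the support. It borrows thresholding from private histograms [15] and smooth bounded noise from [6]. Its maximization over subsets of the data is in the spirit of inverse sensitivity mechanisms [1, 12].

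### Other related literature

Rates for related sparse problems, without sharp constants, appear in [20] for selection, [13] for pure privacy, [5] for generalized linear models and [14] for support recovery. Sharp constants are known for one-dimensional means [16] and for additive noise in high dimensions [7, 22]. Our mechanism is not additive, so the optimality of Gaussian noise proved in [22] does not apply to it. Fisher information governs the privacy of additive noise in [7], and it serves as the cost of a decision rule in [23]. We know of no published sharp constant for private sparse estimation.

### Organization of the paper

Section 2 formulates the problem and defines $K$. Section 3 gives the lower bound and the estimator. Section 4 discusses limitations, and Section 5 contains the proofs.

### Notation

Put $L=\log(d/s)$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, $1_A$ is the indicator vector of $A$, and $e_i$ is a standard basis vector. Soft thresholding is $\mathsf s_\Delta(t)=\operatorname{sign}(t)(|t|-\Delta)_+$. Constants $c,C$ may depend on quantities held fixed in the limit. Inequalities are asserted for all sufficiently large $n$.

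## 2. Problem Formulation

### 2.1 The cost of privacy

Let $\mathcal P$ consist of all distributions on $[-1,1]^d$ whose mean $\mu$ has at most $s$ nonzero coordinates. The coordinates may be arbitrarily dependent. For an i.i.d. sample $X=(x_1,\dots,x_n)$, define
$$\mathcal R=\inf_M\sup_{P\in\mathcal P}\mathbb E\|M(X)-\mu\|^2,$$
where $M$ ranges over $(\varepsilon,\delta)$-differentially private estimators. We consider sequences with $0<\varepsilon\le1$ that satisfy:

- **(A1)** $s\to\infty$, $d/s\to\infty$, and $\log d+\ell\le s^{o(1)}$.
- **(A2)** $\log n=o(\ell)$.
- **(A3)** $n\varepsilon/s\to\infty$.

Condition (A2) says that $\delta$ is negligible in $n$. Condition (A3) is automatic if the privacy term $s\nu^2$ is bounded. An example is $s=\lfloor\sqrt n\rfloor$, $d=n^2$, $\delta=e^{-\log^2n}$ and $n^{-0.4}\le\varepsilon\le1$. In this example $\tau/\nu$ can have any limit in $[0,\infty]$.

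### 2.2 Tools for private algorithms

We use three standard facts.

**Fact 2.1** (Group privacy). If $M$ is $(\varepsilon,\delta)$-private and $X,X'$ differ in at most $k$ records, then
$$\mathbb P(M(X)\in E)\le e^{k\varepsilon}\{\mathbb P(M(X')\in E)+\delta/\varepsilon\}.$$

**Fact 2.2** (Composition). Privacy parameters add over adaptive stages. To obtain (1.1) for an ordered pair $(X,X')$, the inequality for each stage is needed only at earlier outputs that can occur under $X$.

**Fact 2.3** (Rough release). Suppose a real statistic changes by at most $D$ between $X$ and $X'$. Add Laplace noise of scale $D\ell/\varepsilon$, conditioned to have magnitude at most $3D\ell^2/\varepsilon$. The result satisfies (1.1) with parameters $(\varepsilon/\ell,4\delta^3)$, because the conditioning removes probability $\delta^3$. We call this a *rough release*.

### 2.3 A scalar problem

A *channel* is a family $p=(p_y)_{y\in\mathcal Y}$ of nonnegative, locally absolutely continuous functions on $\mathbb R$ that sum to one, where $\mathcal Y\subset\mathbb R$ is finite. On input $t$ it reports $y$ with probability $p_y(t)$. Its risk and Fisher information are
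$$r_p(t)=\sum_y(y-t)^2p_y(t),\qquad I_p(t)=\sum_{y:\,p_y(t)>0}\frac{p_y'(t)^2}{p_y(t)}.$$
We require $I_p$ to be locally integrable. Under mixing of channels, $r_p$ is linear and $I_p$ is convex. For $b\ge0$, a *$b$-channel* is a channel with $p_0=1$ on $[-b,b]$.

A *prior* is a bounded, piecewise continuous, compactly supported probability density. Define
$$K(b)=\sup_{\text{priors }\pi}\ \inf\Big\{\int r_p\,\pi:\ p\text{ is a $b$-channel},\ \int I_p\,\pi\le1\Big\}.\tag{2.1}$$
The information constraint represents privacy. The interval $[-b,b]$ represents the need to suppress the many null coordinates.

The following lemma removes the dependence of the channel on the prior. Let $\rho$ be the density on $(-\eta,\eta)$ proportional to $\exp\{-1/(1-x^2/\eta^2)\}$.

**Lemma 2.1.** *Let $b\ge0$, $\lambda,T>0$ and $0<\eta<1$. There is a $(b+3\eta)$-channel $p$ such that the $(b+2\eta)$-channel $\bar p=\rho*p$ satisfies*
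$$r_{\bar p}+\lambda I_{\bar p}\le\big(\sqrt{K(b)+\lambda+\eta}+4\eta\big)^2\quad\text{on }[-T,T].$$

**Proposition 2.1.** *The function $\sqrt K$ is nondecreasing and 1-Lipschitz, $K(b)\ge b^2$, and $1<K(0)<1.8$. In particular, $K(b)/b^2\to1$ as $b\to\infty$.*

Both results are proved in Section 5.1.

## 3. The Cost of Privacy in Sparse Mean Estimation

### 3.1 Lower bounds for sparse mean estimation

Fix integers $J\ge10$ and $T\ge1$, and put $\eta=1/J$. Fix a smooth positive density $\pi$ proportional to $e^{-|t|}$ for large $|t|$. Set
$$\gamma=\frac1{n\nu},\qquad H=2J^2,\qquad k=J\Big\lfloor\frac{(1-\eta)\ell}{J\varepsilon}\Big\rfloor,\qquad m=\Big\lceil\frac{\sqrt{sn\varepsilon}}{\ell}\Big\rceil.$$
Let $k_0=k$ and $k_1=\dots=k_H=\eta k$. Write $\kappa=\gamma k$ and $\omega=m\sum_hk_h/n$. By (A1)–(A3),
$$\omega\to0,\qquad s/m=o(\ell),\qquad s\kappa^2=(1-\eta+o(1))k\varepsilon\asymp\ell.\tag{3.1}$$
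The hard distribution is built in three steps.

1. *Signal.* Each coordinate joins a set $S$ independently with probability $(1-\eta)s/d$. Draw $t_j\sim\pi$ independently for $j\in S$, and put $t_j=0$ otherwise.
2. *Chains.* Independently for each $a\in[m]$, draw $z_{a,H}$ uniformly from $\{\pm1\}^d$. Obtain $z_{a,h}$ from $z_{a,h+1}$ by flipping each coordinate independently with probability $\eta/2$. Put $Z_a=\sum_{h=0}^Hk_hz_{a,h}$.
3. *Records.* A record has label $(a,h)$ with probability $k_h/n$, and then equals $z_{a,h}$. Otherwise it is a *bulk* record. Its coordinates are independent signs with mean vector
$$\vartheta=\frac{\nu}{1-\omega}\Big(t-\gamma\sum_aZ_a\Big),$$
clipped to $[-1,1]^d$.

Let $\mathcal E$ be the event that $|S|\le s$ and $\|\nu t\|_\infty\le1/2$. On $\mathcal E$ no clipping occurs, and the law of a record belongs to $\mathcal P$ and has mean $\nu t$. Since $1/\nu\ge\sqrt{s/\ell}$, we have $\mathbb P(\mathcal E^c)\le\exp(-s^{1/2-o(1)})=o(1/d)$.

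Given an estimator $M$, form $Y_j$ by clipping $M_j/\nu$ to $[-T,T]$ and rounding toward zero to $\mathcal Y=\eta\mathbb Z\cap[-T,T]$. Let $p_y^{(n)}(x)$ be the probability that $Y_j=y$ when $t_j$ is set equal to $x$, averaged over $j\in[d]$.

A *test family* $(\psi_y)_{y\in\mathcal Y}$ consists of smooth compactly supported functions, where those with $y\ne0$ may be multiplied by $\mathbb 1\{t>0\}$. Derivatives are taken away from zero.

**Lemma 3.1.** *Assume (A1)–(A3). Let $M$ be $(\varepsilon,\delta)$-private with maximum risk $O(s\nu^2)$.*

*(i) For each fixed $c\in(0,1)$, $p_0^{(n)}(x)\to1$ uniformly on $|x|\le(1-c)\tau/\nu$ and on $|x|\le\kappa/c$.*

*(ii) For each fixed test family,*
$$\Big|\sum_y\int(\psi_y\pi)'\,p_y^{(n)}\Big|\le\Big\{(1+7\eta)\sum_y\int\psi_y^2\,\pi\,p_y^{(n)}\Big\}^{1/2}+o(1).$$

Part (ii) is the dual form of a Fisher information bound. The two parts produce the two constraints in (2.1).

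**Theorem 3.1.** *Under (A1)–(A3), $\mathcal R\ge(1-o(1))\,s\nu^2K(\tau/\nu)$.*

The proofs are in Sections 5.2 and 5.3. On $\mathcal E$, the hard distributions also belong to the class in [4, Theorem 3.3] with $\sigma=1$. The same bound therefore holds for that class.

### 3.2 Private sparse mean estimation

We would like to pass each coordinate of the sample mean through a channel from Lemma 2.1. To obtain privacy at the sharp noise level, we first give a general procedure that changes the output law only on rare events.

Let $\{q_v:v\in[-3n,3n]^d\}$ be positive probability mass functions on a finite set, twice continuously differentiable in $v$. For $w\in\mathbb R^n$, write
$$\Lambda(w,y)=\log q_{\sum_iw_ix_i}(y),$$
and let $\partial_i$ denote differentiation in $w_i$. Fix $0<\eta<1/2$ and set
$$g=\frac{(1-\eta)\varepsilon}{\sqrt\ell},\qquad\theta=4\sqrt{\log n},\qquad R=\sqrt{\ell+4\log n},\qquad W=\lceil\ell^2/\varepsilon\rceil.$$

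**Algorithm 3.1** (Tail correction).

1. For each $A\subseteq[n]$ with $|A^c|\le W$, let $U_A(y)$ be $g^{-1}\max_{i\in A}\partial_i\Lambda(1_A,y)-\theta$, clipped to $[0,R]$.
2. Put $G_A(y)=\exp\{\Lambda(1_A,y)-RU_A(y)+U_A(y)^2/2\}$.
3. Output $y$ with probability proportional to $F_X(y)=\max_{|A^c|\le W}e^{-2\theta g|A^c|}G_A(y)$.

Let $\mathcal W=\{w:\|w-1_{[n]}\|_1\le2W\}$. Call $X$ *regular* if there is a set $\mathcal H$ of outputs such that
$$\max_{i,i'}\sup_{w\in\mathcal W}|\partial_i\partial_{i'}\Lambda(w,y)|\le g^2\ \text{ for }y\in\mathcal H,\qquad\sum_{y\notin\mathcal H}\sup_{w\in\mathcal W}e^{\Lambda(w,y)}\le\delta^2.\tag{3.2}$$

**Lemma 3.2.** *Assume (A1), (A2) and $n\varepsilon\ge\sqrt s$. On a regular data set, the output law of Algorithm 3.1 is within total variation $6n^{-5}$ of $q_{\sum_ix_i}$. On adjacent regular data sets, it satisfies (1.1) with parameters $((1-\eta+o(1))\varepsilon,\,o(\delta))$. The error terms do not depend on the data or on the family $q$.*

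The lemma is proved in Section 5.4.

We now construct the estimator. Fix $b\ge0$ and a small $\eta$ with $1/\eta$ an integer. For $\lambda\in\{\eta,2\eta,\dots,1/\eta\}$, take $p^\lambda$ and $\bar p^\lambda$ from Lemma 2.1 with $T=n$. Put
$$\hat p^\lambda=(1-\beta)\bar p^\lambda+\frac\beta{4n}\int_{-2n}^{2n}p^\lambda(x)\,dx,\qquad\beta=\frac1{dn^2}.$$
Discard any letter whose integral in this display is zero. Let $\Gamma=C\log^6(nd)$, where $C=C(\eta)$ is sufficiently large.

**Algorithm 3.2** (Private sparse mean estimation).

1. Set $\gamma=\{(1+\sqrt\eta)n\nu\}^{-1}$, $t=\gamma\sum_ix_i$ and $s'=\lceil(1+\eta)s\rceil$.
2. Let $\hat t$ be a rough release, with $D=2\gamma$, of the $s'$-th largest $|t_j|$. Put $\Delta=(\hat t-b-\eta/2)_+$ and $u_j=\mathsf s_\Delta(t_j)$.
3. For each $\lambda$, let $\hat I_\lambda$ be a rough release, with $D=6\Gamma^3\gamma$, of $I_\lambda=\sum_jI_{\hat p^\lambda}(u_j)/s'$.
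4. If $\hat I_\eta\le1$, put $\hat p=\hat p^\eta$. If every $\hat I_\lambda>1$, put $\hat p=\hat p^{1/\eta}$. Otherwise take the first $\lambda$ with $\hat I_\lambda>1\ge\hat I_{\lambda+\eta}$. Let $\hat p$ be the mixture of $\hat p^\lambda$ and $\hat p^{\lambda+\eta}$ whose weights average these two estimates to one.
5. Obtain $Y$ from Algorithm 3.1 with $q_v(y)=\prod_j\hat p_{y_j}(\mathsf s_\Delta(\gamma v_j))$.
6. If $Y$ has more than $s'$ nonzero coordinates, output zero. Otherwise output $Y/(n\gamma)$, clipped to $[-1,1]^d$.

Step 2 limits the number of coordinates that can affect the output, on every data set. Steps 3 and 4 select a channel that uses the available information budget.

**Theorem 3.2.** *Assume (A1), (A2) and $n\varepsilon\ge\sqrt s$. Then*
$$\mathcal R\le(1+o(1))\,s\nu^2K(\tau/\nu).$$
*More precisely, suppose $\tau/\nu\to b<\infty$ and $\eta$ is sufficiently small. Then Algorithm 3.2 is $(\varepsilon,\delta)$-private for large $n$, and its maximum risk is at most $\{K(b)+C_b\sqrt\eta+o(1)\}s\nu^2$, where $C_b$ depends only on $b$.*

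The theorem is proved in Section 5.5. Together, Theorems 3.1 and 3.2 establish (1.2).

## 4. Discussion

The minimax risk depends on the privacy parameters only through a scalar Fisher information budget. It depends on the ambient dimension only through the interval on which the channel must report zero.

The result has several limits. The exact constant is proved for bounded observations; for the larger sub-Gaussian class of [4], we prove only the lower bound. We do not determine the constant when $\delta$ is a fixed power of $1/n$, or when $n\varepsilon=O(s)$. The function $K$ is characterized variationally, and we have no closed form for it. The estimator is an existence result, with no claim of polynomial running time. Sparse regression is not treated.

## 5. Proofs

### 5.1 Proofs of Lemma 2.1 and Proposition 2.1

*Proof of Lemma 2.1.* Write $\mathsf s=\mathsf s_{3\eta}$. For a $b$-channel $p$, define the continuous function
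$$f_p=\rho*(r_p\circ\mathsf s+\lambda I_{p\circ\mathsf s}).$$
The expression in parentheses vanishes on $(-3\eta,3\eta)$. Hence, for every probability measure $\Pi$ on $[-T,T]$,
$$\int f_p\,d\Pi=\int(r_p+\lambda I_p)(t)\,(\rho*\Pi)(t+3\eta\operatorname{sign}t)\,dt.$$
The weight on the right has mass at most one and is dominated by a prior. Thus $\inf_p\int f_p\,d\Pi\le K(b)+\lambda$.

This functional is convex in $p$. It is linear and weakly continuous in $\Pi$, which ranges over a compact convex set. These are sufficient conditions in Fan's minimax theorem [11] for exchanging the infimum and supremum. So some $p$ has $f_p\le K(b)+\lambda+\eta$ on $[-T,T]$.

The channel $p\circ\mathsf s$ is the one required. Indeed, let $\bar p=\rho*(p\circ\mathsf s)$. Cauchy–Schwarz gives $I_{\bar p}\le\rho*I_{p\circ\mathsf s}$, and Minkowski's inequality gives $\sqrt{r_{\bar p}}\le\sqrt{\rho*(r_p\circ\mathsf s)}+4\eta$. ∎

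*Proof of Proposition 2.1.* Monotonicity is immediate. Priors concentrated just below $b$ give $K(b)\ge b^2$. Given a prior $\pi$, choose a nearly optimal $b$-channel $p$ for a prior dominating $\pi(t+\Delta\operatorname{sign}t)$. Then $p\circ\mathsf s_\Delta$ is a feasible $(b+\Delta)$-channel for $\pi$. Minkowski's inequality yields $\sqrt{K(b+\Delta)}\le\sqrt{K(b)}+\Delta$.

*Upper bound on $K(0)$.* Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. For $t\ge0$, consider the probability law
$$e^{-t^2/2}\delta_0+\big(\sqrt{\phi(y-t)}-\sqrt{\phi(y+t)}\big)^2\,\mathbb 1\{y>0\}\,dy,$$
where $\delta_0$ is the point mass at zero. Reflect it for $t<0$.

Since $\sqrt{\phi(y-t)\phi(y+t)}=e^{-t^2/2}\phi(y)$, its first two moments are $t-2t\bar\Phi(t)$ and $1+t^2-e^{-t^2/2}$. The atom contributes $t^2e^{-t^2/2}$ to the Fisher information, and the density contributes $1+(1-t^2)e^{-t^2/2}$. Therefore
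$$I(t)=1+e^{-t^2/2},\qquad r(t)=1-e^{-t^2/2}+4t^2\bar\Phi(t).$$
The maximizer of $t^2\bar\Phi(t)$ solves $t\phi(t)/\bar\Phi(t)=2$. The left side is increasing and exceeds 2 at $t=1.2$. So the maximum is at most $1.2^3\phi(1.2)/2<0.17$, and $r+I\le2.68$.

Scaling input and output by $c$ gives $r_c/c^2+c^2I_c\le2.68$ and $c^{-2}\le I_c\le2c^{-2}$. For any prior, choose $c$ by continuity so that $\int I_c\pi=1$. Then
$$\int r_c\pi\le c^2(2.68-c^2)\le1.34^2<1.8.$$
Rounding the output to a large, fine finite grid containing zero does not increase the information, and changes the risk arbitrarily little.

*Lower bound on $K(0)$.* We adapt Blyth's method [2]. Suppose $K(0)\le1$. For every $T$, Lemma 2.1 gives a smooth $0$-channel with $r_p+I_p\le2+T^{-2}$ on $[-T,T]$. The prior $\pi(t)=\frac{15}{16T}(1-t^2/T^2)_+^2$ has Fisher information $10/T^2$. Expanding the square and integrating by parts gives
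$$\int\pi\sum_yp_y\Big(\frac{p_y'}{p_y}+\frac{\pi'}\pi+t-y\Big)^2=\int(r_p+I_p)\pi+\frac{10}{T^2}-2\le\frac{11}{T^2}.$$
For large $T$, we have $\pi\ge1/(2T)$ and $|\pi'/\pi|\le C/T^2$ on $[0,1]$. By Cauchy–Schwarz,
$$\sum_y\int_0^1|p_y'+(t-y)p_y|\,dt\le CT^{-1/2}.$$
Since $p_0(0)=1$, integrating these linear differential equations gives $\sum_{|y|\le5}p_y(1)\le e^{-1/2}+CT^{-1/2}$. Also, $r_p(1)\le3$ gives $\sum_{|y|>5}p_y(1)\le3/16$. The total is below one for large $T$, a contradiction. ∎

### 5.2 Proof of Lemma 3.1

*Part (i).* Write $\chi=1-p_0^{(n)}$. A null coordinate with $Y_j\neq0$ contributes at least $\eta^2\nu^2$ to the loss. The risk bound and $\mathbb P(\mathcal E^c)=o(1/d)$ therefore give $\chi(0)\le Cs/d=Ce^{-L}$.

Let $|x|\le(1-c)\tau/\nu$. Changing $t_j$ from $0$ to $x$ affects only the bulk signs in column $j$. Their mean is $o(1)$, and it shifts by $\nu x/(1-\omega)=o(1)$. Under the shifted law, the log likelihood ratio has mean at most $(1+o(1))n\nu^2x^2/2\le(1-c)L$ and variance $O(L)$. Chebyshev's inequality gives
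$$\chi(x)\le e^{(1-c/2)L}\chi(0)+O(1/L)\to0.$$

For $0<x\le\kappa/c$ we use an ordinary tracing attack, as in [4]. Put $f=\mathbb 1_{[0,x]}/\pi$. For a bulk record $i$, let
$$A_i=\sum_{j\in S}f(t_j)\,\mathbb 1\{Y_j\ne0\}\,\frac{x_{ij}-\vartheta_j}{1-\vartheta_j^2},$$
and put $A_i=0$ for other records. The coordinates that contribute have $|\vartheta_j|\le1/2$. Differentiating the likelihood gives
$$(1-\eta)s\{\chi(x)-\chi(0)\}=\frac\nu{1-\omega}\sum_i\mathbb EA_i.$$
Define $A_i'$ in the same way, but compute $Y$ with record $i$ replaced by zero. Then $\mathbb EA_i'=0$ and $\mathbb EA_i'^2\le Csx$. Both attacks are bounded by $C|S|$. Integrating (1.1) over the level sets of their positive and negative parts gives $\mathbb EA_i\le C\varepsilon\sqrt{sx}+C\delta s$. Hence
$$\chi(x)\le\chi(0)+C\sqrt{\ell x}+Cn\delta\to0,$$
because $\ell\kappa\to0$. Negative $x$ is handled symmetrically.

*Part (ii).* Define
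$$A=-\frac1s\sum_{j\in S}\Big(\psi_{Y_j}'+\frac{\pi'}\pi\psi_{Y_j}\Big)(t_j),\qquad B=\frac1s\sum_{j\in S}\psi_{Y_j}(t_j)^2.$$
We claim that, for fixed $\beta,c>0$ and $\alpha=\sqrt{(1+5\eta)\beta}$,
$$\mathbb P(A\ge\alpha+c,\ B\le\beta-c)\to0.\tag{5.1}$$
The claim suffices for the following reason. On $\{|S|\le s\}$, the variable $B$ is bounded. Applying (5.1) to finitely many multiples $\beta$ of $c$ shows that $A\le\sqrt{(1+5\eta)(B+2c)}+c$ with probability tending to one. Also, $A$ is bounded in $L^2$. Jensen's inequality, followed by $c\to0$, gives $\mathbb EA\le\sqrt{(1+5\eta)\mathbb EB}+o(1)$. Moreover,
$$\mathbb EA=-(1-\eta)\sum_y\int(\psi_y\pi)'p_y^{(n)},\qquad\mathbb EB=(1-\eta)\sum_y\int\psi_y^2\pi p_y^{(n)}.$$
Now apply this to $\pm\psi$ and use $(1+5\eta)/(1-\eta)\le1+7\eta$.

We prove (5.1) in three steps. All inner products and norms below are restricted to $S$.

*Step 1: innovations.* For $h<H$, let $\xi_{a,h}=z_{a,h}-(1-\eta)z_{a,h+1}$, and put $v=\eta(2-\eta)$. Given $z_{a,h+1},\dots,z_{a,H}$, the coordinates of $\xi_{a,h}$ are independent, centered, bounded by 2, and have variance $v$. Telescoping gives
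$$Z_a=k\Big(z_{a,H}+\sum_{h<H}\xi_{a,h}\Big).$$
So the conditional covariance of $Z_{a,j}$ and $\xi_{a,h,j}$ is $kv$.

Fix $a$. Let $\mathcal F_h$ be generated by:

- the set $S$ and the vector $t-\gamma\sum_{a'}Z_{a'}$;
- all other chains, and the coordinates of chain $a$ outside $S$;
- the vectors $z_{a,h},\dots,z_{a,H}$;
- the labels, the bulk records and the internal randomness of $M$.

The vector $t^a=t-\gamma Z_a$ is measurable for every $\mathcal F_h$. The bulk records depend on the signal and the chains only through $t-\gamma\sum_{a'}Z_{a'}$. Thus, given $\mathcal F_{h+1}$, the undisclosed signs are independent across $j\in S$. Their chain law in column $j$ is reweighted by
$$\frac{\pi(t_j^a+\gamma Z_{a,j})}{\pi(t_j^a)}=1+\frac{\pi'}\pi(t_j^a)\,\gamma Z_{a,j}+O(\kappa^2).$$
Consequently,
$$\mathbb E(\xi_{a,h,j}\mid\mathcal F_{h+1})=\kappa v\frac{\pi'}\pi(t_j^a)+O(\kappa^2),\qquad\operatorname{Var}(\xi_{a,h,j}\mid\mathcal F_{h+1})=v+O(\kappa).\tag{5.2}$$
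Let $\tilde\xi_{a,h}=\xi_{a,h}-\mathbb E(\xi_{a,h}\mid\mathcal F_{h+1})$. For $y\in\mathcal Y^d$, put $\Psi_a(y)=(\psi_{y_j}(t_j^a))_{j\in S}$. Define the random sets
$$E_{a,h}=\big\{y:\ \|\Psi_a(y)\|^2\le\beta s,\ \ \langle\Psi_a(y),\tilde\xi_{a,h'}\rangle\ge\alpha s\kappa v\ \text{ for }h\le h'<H\big\}.$$
They do not depend on the internal randomness of $M$, and $E_{a,h}$ is $\mathcal F_h$-measurable.

*Step 2: completeness.* Let $N$ count the $j\in S$ with $|t_j|\le(1+2J)\kappa$ and $Y_j\ne0$. Only these coordinates can cross a jump of the test family between $t_j$ and $t_j^a$. By part (i), $\mathbb EN=o(s\kappa)$. On $\{|S|\le s\}$, Taylor's formula and (5.2) give $\|\Psi_a(Y)\|^2=sB+O(s\kappa+N)$ and
$$\begin{aligned}\langle\Psi_a(Y),\tilde\xi_{a,h}\rangle={}&s\kappa vA+\sum_{j\in S}\psi_{Y_j}(t_j)\,\xi_{a,h,j}\\&-\kappa\sum_{j\in S}\psi_{Y_j}'(t_j)\Big(\frac{Z_{a,j}\xi_{a,h,j}}k-v\Big)+O(s\kappa^2+N).\end{aligned}\tag{5.3}$$

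Given $S$, and for each $h$, the matrices $(\xi_{a,h,j})_{a,j}$ and $(Z_{a,j}\xi_{a,h,j}/k-v)_{a,j}$ have independent, centered, bounded entries. Such a matrix with $m$ rows and at most $s$ columns has operator norm at most $C(\sqrt m+\sqrt s)$, with probability at least $1-2e^{-s}$ [21, Theorem 4.4.5].

The coefficients in the two sums in (5.3) are bounded and do not depend on $a$. Each sum therefore has mean square, over $a$, at most
$$Cs(1+s/m)=o(s^2\kappa^2),$$
by (3.1). So, with probability tending to one, all terms after the first in (5.3) are $o(s\kappa)$ for every $h$ and all but an $o(1)$ fraction of the chains.

Let $\mathcal L$ be the event that every label $(a,h)$ occurs at most $(1+\eta)k_h$ times. Chernoff's bound and (A2) give $\mathbb P(\mathcal L^c)\le ne^{-\eta^3k/3}\to0$. It follows that
$$\mathbb P(A\ge\alpha+c,\ B\le\beta-c)\le\frac1m\sum_a\mathbb P(Y\in E_{a,0},\ \mathcal L)+o(1).\tag{5.4}$$

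*Step 3: soundness.* Fix $a$ and condition on labels satisfying $\mathcal L$. Let $Y^{(h)}$ be the output when all records labelled $(a,0),\dots,(a,h-1)$ are replaced by zero. It is $\mathcal F_h$-measurable. Put $P_h=\mathbb P(Y^{(h)}\in E_{a,h})$.

Suppose $\|\Psi_a(Y^{(h+1)})\|^2\le\beta s$. Given $\mathcal F_{h+1}$, Bernstein's inequality and (5.2) bound the probability that $\langle\Psi_a(Y^{(h+1)}),\tilde\xi_{a,h}\rangle\ge\alpha s\kappa v$ by
$$\exp\Big\{-(1-o(1))\frac{\alpha^2}{2\beta}\,vs\kappa^2\Big\}\le e^{-(1+2\eta)\eta k\varepsilon}.$$
Here we used $\kappa\to0$, (3.1), and $(1+5\eta)(1-\eta)(1-\eta/2)>1+2\eta$. Group privacy, applied to the records labelled $(a,h)$, now gives
$$P_h\le e^{(1+\eta)k_h\varepsilon}\big\{e^{-(1+2\eta)\eta k\varepsilon}P_{h+1}+\delta/\varepsilon\big\}.$$
For $h\ge1$, the coefficient of $P_{h+1}$ is $e^{-\eta^2k\varepsilon}$. Iterating, and using $P_H\le1$, $H\eta^2=2$ and $1/\varepsilon\le n$, we get
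$$P_0\le e^{(1+\eta)k\varepsilon}\big\{e^{-2k\varepsilon}+H\delta/\varepsilon\big\}\le e^{-(1-\eta)k\varepsilon}+Hne^{-\eta^2\ell}\to0.$$
Together with (5.4), this proves (5.1). ∎

### 5.3 Proof of Theorem 3.1

By passing to subsequences, assume $\tau/\nu\to b\in[0,\infty]$. First let $b<\infty$. Suppose private estimators have maximum risk at most $(V+o(1))s\nu^2$. Since $K$ is continuous, it suffices to show $V\ge K(b)$.

Fix a prior $\pi_0$ supported in $[-T,T]$. Choose $\pi$ as in Section 3.1 with $\pi_0\le(1+\eta)\pi$. Along a further subsequence, each $p_y^{(n)}$ has a weak-* limit $p_y$ in $L^\infty(\mathbb R)$. The limits are nonnegative and sum to one.

For $|t_j|\le T$ we have $|Y_j-t_j|\le|M_j/\nu-t_j|+\eta$. Summing the squares over these $j\in S$ and taking expectations gives
$$\int r_p\,\pi_0\le\frac{1+\eta}{1-\eta}\big(\sqrt V+\eta\big)^2.\tag{5.5}$$

The inequality in Lemma 3.1(ii) holds for $p$ without the $o(1)$ term. Apply it to smooth test families. The Riesz representation theorem gives functions $f_y$ such that $p_y'=f_yp_y$ in the sense of distributions and
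$$\sum_y\int f_y^2p_y\pi\le1+7\eta.$$
Thus $p$ has a version that is a channel, with $\int I_p\pi_0\le(1+\eta)(1+7\eta)$.

If $b>0$, Lemma 3.1(i) and continuity show that $p$ is a $b$-channel. If $b=0$, fix $y\ne0$ and a smooth compactly supported $f$ with $f(0)=1$. Take $\psi_y(t)\pi(t)=f(t/c)\mathbb 1\{t>0\}$, with all other test functions zero. As $c\to0$, the left side of the inequality tends to $p_y(0)$, while the right side is $O(\sqrt c)$. Hence $p_y(0)=0$, and $p$ is a $0$-channel.

Mix $p$ with weight $O(\eta)$ of the channel that always reports zero. This makes $\int I_p\pi_0\le1$ and adds $O(\eta T^2)$ to (5.5), with absolute implied constants. Let $\eta\to0$ and take the supremum over $\pi_0$. We obtain $K(b)\le V$.

If $b=\infty$, Proposition 2.1 reduces the claim to $\mathcal R\ge(1-o(1))s\tau^2$. Use the same construction with no chains and with $\tau$ in place of $\nu$. The likelihood ratio argument for Lemma 3.1(i) does not use privacy, and it gives $p_0=1$ on $(-1,1)$. Then (5.5), with $\pi_0$ concentrated just below 1, gives $V\ge1$. ∎

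### 5.4 Proof of Lemma 3.2

The assumptions imply $W<n$, $\max(\theta,R)\le gW$ and $\theta gW\ge2\ell$. Let $X$ be regular. We often omit the argument $y$.

*Step 1: a maximal inequality.* We show that, for $0\le z\le gW$,
$$\sum_{y\in\mathcal H}\max\Big\{e^{\Lambda(1_A)-\theta g|A^c|}:\ |A^c|\le W,\ \max_{i\in[n]}|\partial_i\Lambda(1_A)|\ge zg\Big\}\le2n^3e^{-z^2/2}.\tag{5.6}$$
An empty maximum is zero.

We use Maurey's empirical method [18]. Fix $w^0$ with $\|w^0-1_{[n]}\|_1\le W$, and a set $D\subseteq[n]$ of size $k\in[1,W]$. Draw $i_1,\dots,i_N$ independently and uniformly from $D$. Move from $w^0-1_D$ to $w^0-(k/N)\sum_he_{i_h}$ through the increments $(1_D-ke_{i_h})/N$.

These increments are centered and have $\ell_1$ norm at most $2k/N$, and the path stays in $\mathcal W$. For $y\in\mathcal H$, each increment lowers the expectation of $\Lambda$ by at most $2g^2k^2/N^2$. So some endpoint has log likelihood at least $\Lambda(w^0-1_D)-2g^2k^2/N$.

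Over all $D$ of size $k$ there are at most $n^N$ endpoints, and each defines a probability mass function. Taking $N=\lceil gk/\sqrt{\log n}\rceil$ gives
$$\sum_{y\in\mathcal H}\max_{|D|=k}e^{\Lambda(w^0-1_D)}\le n^Ne^{2g^2k^2/N}\le ne^{\theta gk}.\tag{5.7}$$
The final bound is also valid for $k=0$.

If $|\partial_i\Lambda(1_A)|\ge zg$, then (3.2) gives $\Lambda(1_A\pm(z/g)e_i)\ge\Lambda(1_A)+z^2/2$ for one choice of sign. Apply (5.7) to the $2n$ vectors $w^0=1_{[n]}\pm(z/g)e_i$, and sum over $0\le k\le W$. This proves (5.6).

*Step 2: normalization.* Write $q=q_{\sum_ix_i}$. We have $F_X\ge q$ wherever $U_{[n]}=0$. By (3.2), and (5.6) with $z=\theta$,
$$\sum_y\min(F_X,q)\ge1-2n^{-5}-\delta^2\ge1-3n^{-5}.$$
On the other hand, $F_X\le\max_Ae^{\Lambda(1_A)-2\theta g|A^c|}$. Suppose $y\in\mathcal H$ and this last maximum is attained at $A\ne[n]$. Comparison with $A\cup\{i\}$, for $i\notin A$, gives
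$$\partial_i\Lambda(1_A)\le-2\theta g+g^2/2\le-\theta g.$$
Another use of (5.6) with $z=\theta$ yields $\sum_yF_X\le1+3n^{-5}$. The total variation bound follows.

*Step 3: privacy.* Let the regular data set $X'$ differ from $X$ in record $i$. Take $y\in\mathcal H$, and let $A$ attain $F_X(y)$. Suppose first that $|A^c|<W$ and $U_A<R$. Note that $G_A$ depends only on the records in $A$.

If $i\notin A$, then $F_{X'}(y)\ge F_X(y)$. If $i\in A$, put $A'=A\setminus\{i\}$. By (3.2),
$$\Lambda(1_{A'})\ge\Lambda(1_A)-g(U_A+\theta)-g^2,\qquad U_{A'}\le U_A+g.$$
The penalty $Ru-u^2/2$ is concave and increasing on $[0,R]$, so it increases by at most $g(R-U_A)$. The terms in $U_A$ cancel, leaving $G_{A'}\ge e^{-g(R+\theta+g)}G_A$. In both cases,
$$F_X(y)\le e^{g(R+3\theta+g)}F_{X'}(y).$$
By (A2), the exponent is $(1-\eta+o(1))\varepsilon$.

It remains to bound the $F_X$-mass of the excluded outputs.

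- Outputs outside $\mathcal H$ have mass at most $\delta^2$.
- If $U_A=R$, then $G_A=e^{\Lambda(1_A)-R^2/2}$. By (5.6) with $z=R$, these outputs have mass at most $2n^3e^{-R^2}=2\delta/n$.
- By (5.6) with $z=0$, outputs with $|A^c|=W$ have mass at most $2n^3e^{-\theta gW}\le2n^3\delta^2$.

The total is $o(\delta)$. Both normalizing constants are $1+O(n^{-5})=1+o(\varepsilon)$, which completes the proof. ∎

### 5.5 Proof of Theorem 3.2

Assume first that $\tau/\nu\to b<\infty$, and write $K=K(b)$.

*Step 1: the channels.* For $1\le i\le3$, direct differentiation gives $|\rho^{(i)}|\le C\rho\log^6(C/\rho)$. This is at most $C\rho\log^6(nd)$ where $\rho\ge(\beta/4n)^2$, and at most $C\sqrt\rho\le C\beta/(4n)$ elsewhere. Hence, on $[-n,n]$,
$$|(\hat p_y^\lambda)^{(i)}|\le\Gamma\,\hat p_y^\lambda,\qquad1\le i\le3.\tag{5.8}$$
The same holds for mixtures. So the first three derivatives of $\log\hat p_y$ are bounded by $\Gamma$, $2\Gamma^2$ and $6\Gamma^3$, and each Fisher information is $3\Gamma^3$-Lipschitz. By (A1) and (A2), $\Gamma=s^{o(1)}$.

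The channels are constant on $[-b-2\eta,b+2\eta]$, so composition with $\mathsf s_\Delta$ preserves these bounds. Convexity gives $I_{\hat p^\lambda}\le I_{\bar p^\lambda}$. Since $\lambda\le1/\eta$, Lemma 2.1 yields
$$r_{\bar p^\lambda}+\lambda I_{\hat p^\lambda}\le K+\lambda+C_b\sqrt\eta\quad\text{on }[-n,n].\tag{5.9}$$

*Step 2: privacy.* Each rough release has error at most $C\Gamma^3\gamma\ell^2/\varepsilon=o(1)$. Fix adjacent $X,X'$ and preliminary outputs that can occur under $X$.

Call $j$ *active* if $|u_j|>b+\eta$ under $X$. An active coordinate has $|t_j|>\hat t+\eta/2$, so there are at most $s'$ of them. Passing to $X'$, or reweighting either data set by $w\in\mathcal W$, moves each $t_j$ by at most $(2W+2)\gamma\le s^{-1/2+o(1)}$. Inactive coordinates therefore stay in the interval where the channels are constant. This justifies the value of $D$ in step 3 of the algorithm. The value in step 2 is valid because order statistics are 1-Lipschitz in the maximum norm.

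The selected channel satisfies
$$\sum_jI_{\hat p}(u_j)\le(1+C_b\eta)s.\tag{5.10}$$
If every $\hat I_\lambda>1$, this follows from (5.9) with $\lambda=1/\eta$. In the other two cases it follows from convexity. For $X'$, (5.10) holds with an additional $o(s)$.

We check that both data sets are regular. For either one,
$$\partial_i\partial_{i'}\Lambda(1_{[n]},y)=\gamma^2\sum_{j\text{ active}}x_{ij}x_{i'j}(\log\hat p_{y_j})''(u_j).$$
Under $q_{\sum_ix_i}$, the summands are independent, and $(\log\hat p_{y_j})''(u_j)$ has mean $-I_{\hat p}(u_j)$. Let $\mathcal H$ be the set on which all $n^2$ of these sums are within $\eta s$ of their means. By Hoeffding's inequality, $\mathcal H^c$ has probability at most $2n^2e^{-cs/\Gamma^4}\le\exp(-s^{1-o(1)})$.

Moving within $\mathcal W$ changes each sum by $o(s)$, by the third derivative bound. So for $y\in\mathcal H$, every second derivative on $\mathcal W$ has magnitude at most
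$$(1+C_b\eta)s\gamma^2=\frac{1+C_b\eta}{(1+\sqrt\eta)^2}\,\frac{\varepsilon^2}\ell\le g^2,$$
provided $\eta$ is small. For every $y$, moving within $\mathcal W$ changes $\Lambda$ by at most $2s'\Gamma W\gamma\le s^{1/2+o(1)}$. This gives the second condition in (3.2).

Lemma 3.2 and composition now give total privacy parameters
$$(1+\eta^{-2})\varepsilon/\ell+(1-\eta+o(1))\varepsilon\le\varepsilon\qquad\text{and}\qquad o(\delta).$$

*Step 3: accuracy.* Let $\bar p$ be the mixture of the $\bar p^\lambda$ with the weights used for $\hat p$. The law of $Y$ is within total variation $6n^{-5}+d\beta\le2n^{-2}$ of $\bigotimes_j\bar p(u_j)$. Step 6 of the algorithm makes the loss $O(s)$ on every outcome. Replacing the law of $Y$ by this product therefore changes the risk by $O(s/n^2)=o(s\nu^2)$.

We make this replacement. Then $Y$ vanishes on inactive coordinates, so step 6 only clips, which cannot increase the loss.

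Put $t^*=n\gamma\mu$. Each $t_j-t_j^*$ is centered and sub-Gaussian with variance proxy $n\gamma^2\le(b^2+o(1))/(2L)$. Define
$$\Sigma=\sum_{j:\,\mu_j=0}t_j^2\,\mathbb 1\{|t_j|>b+\eta/4\}.$$
Integrating the sub-Gaussian tail gives $\mathbb E\Sigma\le Cde^{-(1+c)L}=o(s)$. This does not require independence across coordinates.

Let $Q$ be the union of the active set and the support of $\mu$. Then $|Q|\le2s'$ and $|Q|\le s'+\Sigma/\eta^2$. If $\Delta>0$, at least $\eta s$ null coordinates have $|t_j|$ larger than both $\Delta$ and $b+\eta/4$. Thus $\eta s\Delta^2\le\Sigma$, and
$$\mathbb E\sum_{j\in Q}(u_j-t_j^*)^2\le4s'\,\mathbb E\Delta^2+2sn\gamma^2+2\,\mathbb E\Sigma=o(s).\tag{5.11}$$

Summing (5.9) over $Q$ gives
$$\sum_{j\in Q}r_{\bar p^\lambda}(u_j)\le s'\{K+C_b\sqrt\eta+\lambda(1-I_\lambda)\}+C\Sigma.$$
Under the selected weights, the average of $\lambda(1-I_\lambda)$ is at most $\eta+o(1)$. This is immediate in the two endpoint cases. In the remaining case, the average of $1-I_\lambda$ is $o(1)$, the two values of $\lambda$ differ by $\eta$, and $1-I_{\lambda+\eta}\le1$.

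Both $Y$ and $t^*$ vanish outside $Q$. Together with (5.11) and Minkowski's inequality, this gives
$$\mathbb E\|Y-t^*\|^2\le\{K+C_b\sqrt\eta+o(1)\}\,s.$$
Multiplying by $(n\gamma)^{-2}=(1+\sqrt\eta)^2\nu^2$ proves the stated risk bound. Letting $\eta\to0$ settles the case $b<\infty$.

Finally, suppose $\tau/\nu\to\infty$. Fix $b\ge1$ and decrease $\varepsilon$ until $\tau/\nu=b$, which can only increase the minimax risk. The new value satisfies $n\varepsilon=b\sqrt{s\ell n/(2L)}\ge\sqrt s$. The case already proved gives $\mathcal R\le(1+o(1))s\tau^2K(b)/b^2$. Let $b\to\infty$ and apply Proposition 2.1. Every sequence has a subsequence on which $\tau/\nu$ converges in $[0,\infty]$, so the theorem follows. ∎
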